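# Approximating Nash Equilibria in Two-Adversary Team Markov Games with a Binary Horizon Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Maddila, Sabbadin and Vinyals approximate Markov Nash equilibria of Multi-Adversarial Team Markov Games with additive transitions in time polynomial in the horizon $H$. We give lower bounds on this dependence. They hold even when the error is a small constant fraction of $H$ and incentives are checked only from the initial distribution. With $H$ in binary, finding the payoff, or one specified decision, of some such equilibrium is PSPACE-complete. One team member, two adversaries, two actions and turn-based transitions suffice. Under the Strong Exponential Time Hypothesis, backward induction has the optimal exponent of $H$ on these games. With one adversary, in contrast, the payoff can be found in polynomial time with an NP oracle. With polynomially many actions, our construction also shows that stationary equilibria from the initial distribution are PPAD-hard for some constant discount factor and precision.

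## 1 INTRODUCTION

In a Multi-Adversarial Team Markov Game (MATMG), players who share a reward but randomise independently face several adversaries. The model descends from the team games of von Stengel and Koller [1997]. Maddila et al. [2026] show that approximating a Nash equilibrium (NE) of a finite-horizon MATMG is PPAD-hard in general. They also show that it takes polynomial time when there is one adversary or when transitions are additive.

Their algorithms use backward induction and count the horizon $H$ among the natural parameters of the game. However, rewards and transitions do not depend on time, so $H$ contributes only $\log H$ bits to the input. Listing a policy takes $H$ steps, but a user may want only its payoff, one of its decisions, or a short program for it.

A shortcut looks most plausible when the error is $\varepsilon H$, that is, $\varepsilon$ per step. Discounted games, for example, have stationary approximate equilibria, and finding one is in PPAD [Deng et al., 2023]. This leads to the following question: *With additive transitions and error $\varepsilon H$, can the dependence on $H$ be made polylogarithmic, or at least sublinear?*

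**Original contributions.** *First*, for an absolute constant $\varepsilon_0>0$, we show that finding the payoff or a specified decision of some Markov $\varepsilon_0H$-NE is PSPACE-complete, already with two adversaries and turn-based transitions. Under standard assumptions, there is no algorithm with running time $H^{1-c}\,\mathrm{poly}(|\mathcal S|)$, and such equilibria need not have small circuits. *Second*, with one adversary the payoff problem is not PSPACE-hard unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$. A gap between one and two adversaries therefore remains under additivity. *Lastly*, Maddila et al. ask about stationary NE in the infinite-horizon case. We show that these are PPAD-hard for their equilibrium notion, at some constant discount factor and precision, with polynomially many actions.

The main proof forces *every* approximate equilibrium to carry out an exponentially long computation. There are two obstacles.

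- An NE from the initial distribution may behave arbitrarily at rarely visited state–time pairs, and one error can ruin a computation. We give two players *audits* that can be launched at any time. An incorrect gate makes an audit profitable, and a profitable audit leads to a state where some player has regret.
- The last $\varepsilon H$ steps are unconstrained, so the terminal condition cannot initialise the computation. We start it with slow timers. A latch turns their ambiguous signals into a clean start for two of three copies of the computation.

## 2 RELATED WORK

Backward induction for Markov games, or Nash-VI, is analysed by Kearns et al. [2000]. With a binary horizon, Balaji et al. [2019] prove that finding an exactly optimal first action of a Markov decision process is EXPTIME-complete. That result does not address error $\varepsilon H$. Chatterjee and Ibsen-Jensen [2012] bound the memory of near-optimal finite-horizon policies, using a chain that waits for a run of equal coin tosses. Our timers are this chain. Goldberg et al. [2013] prove PSPACE-hardness for the particular equilibria selected by homotopy methods, whereas our solver may choose any approximate equilibrium.

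Stationary equilibria of turn-based discounted games are PPAD-hard [Daskalakis et al., 2023, Jin et al., 2023, Hansen and Nie, 2025]. As in these works, our gates let one player's choice depend on another's through continuation values. When incentives are checked only from the initial distribution, Daskalakis et al. obtain hardness at inverse-polynomial precision, and at constant precision under the PCP-for-PPAD conjecture. Farina et al. [2026] have the same pair of results for coarse correlated equilibria of single-controller games. Theorem 3 needs no conjecture. In exchange, it uses a third player, many actions at two states, and a discount factor near one.

Our staggered thresholds follow the purification gate of Deligkas et al. [2022]. Computing with ambiguous signals is also the subject of Friedrichs et al. [2018]. The new ingredients are the audits and their combination with the latch.

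## 3 FINITE-HORIZON MATMGS WITH A BINARY HORIZON

**Definition 1** (Finite-horizon MATMG [Maddila et al., 2026])**.** *A game $\Gamma$ has a finite state set $\mathcal S$, $n$ team members and $m$ adversaries with finite action sets, a kernel $\mathbb P(s'|s,\mathbf a,\mathbf b)$, a horizon $H$ and an initial distribution $\rho$. Adversary $j$ receives $r_j(s,\mathbf a,b_j)\in[0,1]$, and each team member receives $-\sum_j r_j$. Transitions are* additive *if, at each state, $\mathbb P$ is a fixed convex combination of kernels that each depend on one player's action.*

The horizon is written in binary. We assume the Polynomial Expectation Property (PEP): expected rewards and transition probabilities under a mixed profile are computable from the input in polynomial time.

**Policies and values.** Policies are Markov: they assign each player a mixed action at every state and step. We call the number $k$ of remaining steps the *time*, so play starts at time $H$. Given a joint policy, $V_k(s)$ is the vector of expected total rewards from state $s$ at time $k$, and $V_0=0$.

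**NE-Gap.** The *gap* of a joint policy is the largest gain in expected total reward, from $\rho$, that one player can obtain by deviating. A *$g$-NE* is a joint policy with gap at most $g$.

**Remark 1.** *Against Markov opponents, a player faces a Markov decision process. History-dependent deviations therefore also gain at most the gap. The same holds against stationary opponents in a discounted game.*

**Definition 2** (Elementary game)**.** *A MATMG is* elementary *if $n=1$, $m=2$, rewards depend only on the state, and at each state at most one player's action affects the transition.*

Elementary games are given by explicit tables. They have additive transitions and satisfy the PEP.

**Definition 3** (Search problems)**.** *Fix a rational $\varepsilon\in(0,1)$.*

- *$\mathrm{PAYOFF}_\varepsilon$: given $\Gamma$, find a number within $\varepsilon H$ of the team's value in some $\varepsilon H$-NE.*
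- *$\mathrm{ACTION}_\varepsilon$: given $\Gamma$, $s$ and $k$, find to within $1/10$ the action probabilities at $(s,k)$ of some $\varepsilon H$-NE.*

## 4 APPROXIMATE NE COMPUTATION OVER LONG HORIZONS

### 4.1 UPPER BOUNDS AND THE SINGLE-ADVERSARY CASE

**Theorem 1.** *Fix $\varepsilon$ and assume the PEP.*

*(a) Both problems are solvable in polynomial space. On elementary games they are solvable in time $H\cdot\mathrm{poly}(|\Gamma|)$.*

*(b) If $m=1$, then $\mathrm{PAYOFF}_\varepsilon$ is solvable in polynomial time with an NP oracle, for any team size and transitions.*

The proof is in Appendix A.

### 4.2 THE HARD CASE: TWO ADVERSARIES

Our main result, proved in Section 5, matches both bounds of Theorem 1(a). The Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi, 2001] implies that, for every $c>0$, satisfiability of CNF formulas in $\nu$ variables cannot be decided in time $2^{(1-c)\nu}$ times a polynomial in the formula size.

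**Theorem 2.** *Let $\varepsilon_0=2^{-140}$. The following hold for elementary games with two actions per player, whose rewards and probabilities come from a fixed finite set.*

*(a) $\mathrm{PAYOFF}_{\varepsilon_0}$ and $\mathrm{ACTION}_{\varepsilon_0}$ are PSPACE-hard.*

*(b) Under SETH, neither is solvable in time $H^{1-c}\,\mathrm{poly}(|\mathcal S|)$ for any $c>0$.*

*(c) Suppose every such game has an $\varepsilon_0H$-NE whose action probabilities are computed from $(s,k)$, to within $1/10$, by a circuit of size $\mathrm{poly}(|\mathcal S|,\log H)$. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

## 5 ELEMENTARY GAMES THAT COMPUTE

We use the constants
$$\eta=2^{-14},\qquad \delta=2^{-32},\qquad q=\delta/4,\qquad \theta_j=8^{-j}\quad(j=1,2,3,4).$$
A number in $[0,1]$ is *low* (encodes 0) if it is at most $\eta$. It is *high* (encodes 1) if it is at least $1/2$.

### 5.1 FROM NETWORKS TO GAMES

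**Definition 4** (Network)**.** *A network has timers and gates $1,\dots,N$. Each timer or gate $u$ carries a signal $x_u(k)\in[0,1]$. A gate $v$ has a threshold $\theta\in\{\theta_1,\dots,\theta_4\}$ and two inputs $u_1,u_2$, which are gates or timers, with integer delays $3\le d_1,d_2\le D$. Put*
$$W_v(k)=\tfrac12\big(x_{u_1}(k-d_1)+x_{u_2}(k-d_2)\big).$$
*The gate is* correct *at time $k$ if*
$$W_v(k)\ge2\theta\ \Rightarrow\ x_v(k)\text{ is low},\qquad W_v(k)\le\theta/4\ \Rightarrow\ x_v(k)\text{ is high}.\tag{1}$$
*A timer of scale $M=2^\mu$ has signal $\mathbb E[(k-Z)_+]/k$, where $Z$ is the number of fair coin tosses needed to see $\mu$ consecutive heads.*

We have $\Pr[Z\le k]\le k/M$ and $\mathbb EZ=2M-2$. Hence a timer is low for $k\le\eta M$ and high for $k\ge4M$.

We now build a game from a network. The adversaries are players 1 and 2, and the team member is player 0. For any vector $c=(c_1,c_2)$ of adversary rewards or values, the team's coordinate is $c_0=-c_1-c_2$.

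The *sink* $\langle c\rangle$ is an absorbing state with reward $c$. All other states have reward zero. Every player's rewards will lie in $[-2,2]$. Replacing $c_j$ by $(c_j+2)/4$ gives a game as in Definition 1 and divides gaps by four. We work with the unscaled rewards.

For a state $s$, the *relay* $s^{(d)}$ leads deterministically to $s$ in $d$ steps, with $s^{(0)}=s$.

**Timers.** A timer $u$ is the first state of a chain that advances on heads and returns to $u$ on tails. After $\mu$ consecutive heads the chain enters $\langle0,-1\rangle$. Thus $V_k(u)=x_u(k)\,(0,-k)$.

**Gates.** A gate $v$ with threshold $\theta$ has three states.

- At $v$, player 1 moves. Action 0 leads to $\langle0,0\rangle$. Action 1 leads to $v'$ with probability $q$, and otherwise to $\langle(-q\theta/8,\,-1)/(1-q)\rangle$.
- At $v'$, player 2 moves. Action 0 leads to $\langle0,0\rangle$. Action 1 leads to $v''$ or $\langle\theta/2,\theta\rangle$, each with probability $1/2$.
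- From $v''$, play moves to $u_1^{(d_1-3)}$ or $u_2^{(d_2-3)}$, each with probability $1/2$.

The signal $x_v(k)$ is the probability of action 1 at $(v,k)$. Roughly, player 2 prefers action 1 when $W_v<\theta$, and player 1 prefers to copy player 2.

**Audits.** The auditors are players 0 and 2. For a gate with threshold $\theta$, define these coefficients.

| auditor | $\alpha$ | $\alpha'$ | $\alpha''$ | $\kappa$ |
|---|---|---|---|---|
| 0 | $\theta/8$ | $1$ | $0$ | $-3\delta$ |
| 2 | $3\theta/4$ | $1/8$ | $1$ | $11\theta/16-10\delta$ |

An *audit* of $v$ is a lottery. It moves to $v$, $(v')^{(1)}$ and $(v'')^{(2)}$ with probabilities $\alpha/4$, $\alpha'/4$ and $\alpha''/4$. With probability $1/4$ it moves to a sink paying $\kappa$ to the auditor, namely $\langle-\kappa,0\rangle$ for player 0 and $\langle0,\kappa\rangle$ for player 2. Otherwise it moves to $\langle0,0\rangle$.

**Corridors.** Auditor $i$ controls states $w^i_0,\dots,w^i_N$. At $w^i_0$ it may stay or move to $w^i_1$. At $w^i_v$, for $v\ge1$, it may launch its audit of $v$ or move to $w^i_{v+1}$, where $w^i_{N+1}=\langle0,0\rangle$. Put $H^*=H-N-1$. Starting from $w^i_0$, the auditor can launch any of its audits at time $k+1$, for any $k\le H^*$.

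**Initial distribution.** Gate $o=N$ is the output. The distribution $\rho$ puts mass $1/64$ on each of $w^0_0$ and $w^2_0$, and mass $31/32$ on $o^{(N+1)}$.

The game is elementary, has two actions per player, and uses a fixed finite set of numbers.

### 5.2 PROOF OF THE MAIN THEOREM

We first show that every approximate equilibrium makes all gates correct over almost the whole horizon. We then design a network that computes regardless of its signals at small times.

#### Every equilibrium makes the gates correct

Fix any joint policy, a gate $v$ and a time $k\ge K:=(D+1)/q$. Write $x=x_v(k)$ and $W=W_v(k)$, and let $y$ be the probability of action 1 at $(v',k-1)$. Let $kQ$ and $kQ'$ be the value vectors of action 1 at $(v,k)$ and at $(v',k-1)$. Define $Q''$ by the last of the following identities:
$$V_k(v)=k\,xQ,\qquad V_{k-1}(v')=k\,yQ',\qquad V_{k-2}(v'')=k\,Q''.$$
We write $\approx$ for equality up to $\delta$ in each displayed coordinate.

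**Lemma 1** (Values at a gate)**.**
$$Q\approx(0,-1),\quad Q'\approx\Big(\frac\theta4,\frac{\theta-W}2\Big),\quad Q''\approx(0,-W),\quad \frac{Q_1}q\approx\frac{\theta(2y-1)}8.\tag{2}$$

*Proof.* Let $u$ be a gate with threshold $\tilde\theta$, and let $k-D\le l\le k$. Action 1 at $(u,l)$ has value
$$qV_{l-1}(u')+(l-1)(-q\tilde\theta/8,\,-1).$$
The coordinates of $V_{l-1}$ are at most $2k$ in absolute value, and $k-l+1\le qk$. This vector is therefore within $3qk$ of $(0,-k)$. So is the vector $(0,-l)$, which plays the same role for a timer. Hence $Q$ and $Q''$ are within $3q$ of their stated values.

Next, $Q'=Q''/2+(1-2/k)(\theta/4,\theta/2)$ is within $2q$ of its stated value. Finally, $Q_1/q=yQ'_1-(1-1/k)\theta/8$ is within $3q$ of its stated value. □

The *local regrets* at $v$ and $v'$, divided by $k$, are
$$R_1=\max\{-xQ_1,\ (1-x)Q_1\},\qquad R_2=\max\{-yQ'_2,\ (1-y)Q'_2\}.$$
Both are nonnegative. An audit of $v$ launched at time $k+1$ is worth exactly $k\sigma_i/4$ to auditor $i$, where
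$$\sigma_0=\frac\theta8\,xQ_0+yQ'_0-3\delta,$$
$$\sigma_2=\frac{3\theta}4(1+xQ_2)+\frac18\Big(yQ'_2-\frac\theta2\Big)+Q''_2-10\delta.$$

**Lemma 2** (Audits)**.** *Whenever (2) holds:*

*(a) $\sigma_i\le(8/q)(R_1+R_2)$ for $i=0,2$.*

*(b) If $\sigma_0\le\delta$ and $\sigma_2\le\delta$, then the gate is correct.*

*Proof.* We use $2^{-12}\le\theta\le1/8$ and $|Q_0-1|\le2\delta$ throughout.

(a) For the team, (2) gives
$$\frac\theta8xQ_0\le\frac{\theta x}8+\delta,\qquad yQ'_0\le-\frac{\theta y}4+\delta+R_2,$$
$$\frac{R_1}q\ge-\frac{xQ_1}q\ge\frac{\theta x}8-\frac{\theta y}4-\delta.$$
Together these yield $\sigma_0\le R_1/q+R_2$.

For player 2, we have $yQ'_2\le\theta/2+\delta$, and so
$$\sigma_2\le\tfrac34\theta(1-x)-W-8\delta.$$
If $W\ge3\theta/4$, then $\sigma_2\le0$. Otherwise $Q'_2\ge\theta/8-\delta\ge\theta/16$, so $\theta(1-y)\le16R_2$. Moreover,
$$\frac{R_1}q\ge\frac{(1-x)Q_1}q\ge\frac{\theta(1-x)}8-\frac{\theta(1-y)}4-\delta.$$
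Thus $\theta(1-x)\le8R_1/q+32R_2+8\delta$, which gives $\sigma_2\le8R_1/q+32R_2$.

(b) Suppose $W\ge2\theta$. Then $Q'_0\ge\theta/4-2\delta\ge0$, so $\delta\ge\sigma_0\ge\theta x/8-4\delta$. Hence $x\le40\delta/\theta\le\eta$.

Suppose $W\le\theta/4$. Then $Q'_2\ge0$, so
$$\delta\ge\sigma_2\ge\tfrac34\theta(1-x)-\tfrac5{16}\theta-12\delta.$$
Since $13\delta\le\theta/16$, we get $\frac34\theta(1-x)\le\frac38\theta$, that is, $x\ge1/2$. □

**Proposition 1.** *Let $H\ge2^{120}(D+N)$. If a joint policy has gap $g\le2^{-138}H$, then every gate is correct at every time $k\in[2^{-40}H,H^*]$.*

*Proof.* Fix an auditor $i$, and let $U$ be its value from $w^i_0$ at time $H$. Let $p(v,k)$ be the probability, given this start, that it launches its audit of $v$ at time $k+1$. A play contains at most one audit. The sums below range over all gates $v$ and all $k\ge K$.

Consider the following deviation of player 1. If play starts at $w^i_0$ and an audit leads directly to some $(v,k)$ with $k\ge K$, it takes the better action there. It follows its policy at all other steps. Since $\alpha/4\ge2^{-17}$, this deviation gains at least
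$$2^{-23}\sum p(v,k)\,k\,R_1(v,k).$$
Player 2 has the analogous deviation at $v'$ when the audit leads to $(v')^{(1)}$. By Remark 1,
$$\sum p(v,k)\,k\,\big(R_1(v,k)+R_2(v,k)\big)\le2^{24}g.$$

An audit with $k<K$ is worth at most $2K$, and launching no audit is worth zero. Lemma 2(a) therefore gives
$$U\le2K+\sum p(v,k)\,\frac k4\,\sigma_i(v,k)\le2K+2^{59}g.$$

Now fix a gate $v$ and a time $k\in[2^{-40}H,H^*]$. Note that $K\le2^{-86}H\le k$. The auditor can change its policy in its corridor alone so as to audit $v$ at time $k+1$. Hence $k\sigma_i(v,k)/4\le U+64g$, and
$$k\,\sigma_i(v,k)\le8K+2^{62}g\le2^{-75}H\le\delta k.$$
This holds for both auditors, so Lemma 2(b) applies. □

#### Starting a computation

**Proposition 2** (Simulation)**.** *Let $F$ be a Boolean circuit with equally many inputs and outputs, $z$ an input, and $T\ge1$ an integer. Let $\beta_t$ be the first bit of $F^t(z)$. In time $\mathrm{poly}(|F|,\log T)$ one can construct a game as in Section 5.1, with $N=O(|F|)$ and $H=\Theta(NT)$, in which every joint policy of gap at most $2^{-138}H$ satisfies the following.*

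*(i) For some gate $u$ and time $\bar k$, the signal $x_u(\bar k+3Nt)$ encodes $\beta_t$ for all $0\le t\le T$.*

*(ii) If $\beta_t=\beta$ for all $t\ge T$, then $x_o(H^*)$ encodes $\beta$.*

*Proof.* **Logic.** A correct gate with threshold $\theta_1$ is a NOR gate: its output is low if either input is high, and high if both are low. Let $\mathrm{INV}_j(u)$ be the gate with threshold $\theta_j$ and both inputs $u$. It maps low to high, because $\eta\le\theta_j/4$, and it maps high to low.

Build $\neg=\mathrm{INV}_1$, $\vee$ and $\wedge$ from NOR gates in the usual way. They are correct on encoded bits. In addition, one high input makes $\vee$ high, and one low input makes $\wedge$ low, whatever the other input is.

**The network.** We describe it in rounds. It has two timers $\tau^1,\tau^2$, a latch $\ell$, and reset signals $e^1,e^2,e^3$:
$$\ell_t=\tau^1_t\wedge\big(\tau^2_t\vee\neg\,\mathrm{INV}_4(\ell_{t-1})\big),\qquad e^j_t=\mathrm{INV}_j(\ell_t).$$
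It also has three registers $z^1,z^2,z^3$. Bit $b$ of $z^j_t$ is
$$e^j_t\vee F_b(z^j_{t-1})\ \text{ if }z_b=1,\qquad \neg e^j_t\wedge F_b(z^j_{t-1})\ \text{ if }z_b=0.$$
The output $o_t$ is the majority of the first bits of $z^1_t,z^2_t,z^3_t$, written as a disjunction of three conjunctions. If two of these encode the same bit, then so does $o_t$.

**Timing.** Number the gates $1,\dots,N$ in a topological order of one round, with $o$ last. Gate $v$ reads a gate $u$ of the same round with delay $3(v-u)$. It reads a gate $u$ of the previous round with delay $3(N+v-u)$, and a timer with delay $3v$. We may thus take $D=6N$.

Let $H$ be the least power of two that is at least $2^{123}NT$. Define
$$k_t=H^*-3N(L+1-t),$$
where $L$ is the largest integer for which $k_0\ge2^{-40}H$. In round $t$, gate $v$ has value $x_v(k_t+3v)$, and the timers are read at time $k_t$. By Proposition 1, all gates are correct in rounds $0,\dots,L$. Also, $o_L=x_o(H^*)$.

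Give $\tau^1$ the scale $2^{-22}H$ and $\tau^2$ the scale $2^{-4}H$. Then:

- $\tau^1$ is low up to time $2^{-36}H$, and high from time $2^{-20}H$;
- $\tau^2$ is low up to time $2^{-18}H$, and high from time $H/4$.

**The latch.** Since $k_0<2^{-40}H+3N$, the signal $\tau^1_0$ is low, and so is $\ell_0$. By induction, $\ell_t$ stays low while $k_t\le2^{-18}H$. Whenever $k_t\ge H/4$, both timers are high, and so is $\ell_t$.

Let $t^*$ be the first round with $\ell_{t^*}>2\theta_4$. It exists and satisfies
$$t^*\ge1,\qquad 2^{-18}H<k_{t^*}<H/4+3N.$$
In particular, $\tau^1$ is high from round $t^*$ on, and $L-t^*\ge H/(6N)\ge T$.

If $t>t^*$ and $\ell_{t-1}\ge2\theta_4$, then $\mathrm{INV}_4(\ell_{t-1})$ is low, so $\ell_t$ is high. Thus $\ell_t$ is high for all $t>t^*$.

**Two clean starts.** For $t<t^*$ we have $\ell_t\le2\theta_4=\theta_3/4$, so all three resets are high. For $t>t^*$ they are all low. In round $t^*$, the reset $e^j$ is high or low unless $\ell_{t^*}\in(\theta_j/4,2\theta_j)$. These three intervals are disjoint.

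Hence, for at least two indices $j$, there is a round $t_j\in\{t^*-1,t^*\}$ such that $e^j$ is high through round $t_j$ and low afterwards. For these $j$, induction shows that $z^j_{t_j+t}$ encodes $F^t(z)$ for $0\le t\le L-t_j$. This proves (i). Since $L-t_j\ge T$ for both indices, the majority in round $L$ gives (ii). □

#### Completing the proof

*Proof of Theorem 2.* An $\varepsilon_0H$-NE of the rescaled game has gap at most $2^{-138}H$ in the unscaled game, so Proposition 2 applies to it.

In case (ii) of that proposition, a solution of $\mathrm{ACTION}_{\varepsilon_0}$ at $(o,H^*)$ reveals $\beta$. So does a solution of $\mathrm{PAYOFF}_{\varepsilon_0}$. Indeed, the corridors contribute at most $H/16$ in absolute value to the team's unscaled value. The remaining contribution is $\frac{31}{32}H^*x_o(H^*)Q_0$, with $|Q_0-1|\le2\delta$. The total is at least $H/3$ if $\beta=1$, and at most $H/8$ if $\beta=0$.

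(a) Take a polynomial-space decider and an input. Let $F$ be the one-step map on configurations, with halting configurations fixed and the first bit recording acceptance. Let $z$ be the initial configuration and $T$ an exponential bound on the running time. Then $\beta$ is the answer.

(b) Take a CNF formula in $\nu$ variables. Let $F$ set its first bit if a $\nu$-bit counter satisfies the formula, keep that bit otherwise, and increment the counter. With $z=0$ and $T=2^\nu$, the bit $\beta$ records satisfiability. Here $|\mathcal S|$ and $H/2^\nu$ are polynomial in the formula size, so the stated running time contradicts SETH.

(c) Take a PSPACE language and an input length $\nu$. Let $F$ run its decider on all inputs of that length in order, spending exactly $B=2^{\mathrm{poly}(\nu)}$ steps on each. Arrange that $\beta_{aB}$ is the answer for the $a$-th input, and set $T=2^\nu B$. Hard-wire the $u$ and $\bar k$ of (i) into the assumed circuit. Evaluating it at $(u,\bar k+3NaB)$ decides the $a$-th input. □

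## 6 STATIONARY NE IN DISCOUNTED GAMES

For a discount factor $\gamma$, values are $(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t)$. The gap is again measured only from $\rho$.

**Theorem 3.** *For $\gamma=1-2^{-34}$, computing a stationary $\varepsilon_0$-NE of a discounted elementary game is PPAD-hard. The reduction uses polynomially many distinct actions at two states, and at most two elsewhere.*

*Proof.* We reduce from Pure-Circuit, which is PPAD-complete [Deligkas et al., 2022]. An instance has nodes, each of which is an output of exactly one gate. One must assign $0$, $1$ or $\bot$ to the nodes so that:

- a NOR gate outputs 0 if either input is 1, and outputs 1 if both inputs are 0;
- a PURIFY gate has at least one of its two outputs in $\{0,1\}$, and both outputs equal its input if that is in $\{0,1\}$.

Decode low as 0, high as 1, and anything else as $\bot$. Implement NOR as before. Implement PURIFY on input $u$ by the outputs $\neg\,\mathrm{INV}_1(u)$ and $\neg\,\mathrm{INV}_2(u)$. The intervals $(\theta_j/4,2\theta_j)$ are disjoint, so time-independent signals satisfying (1) solve the instance.

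Build the game of Section 5.1 without timers or relays. Replace corridor $i$ by a single state $w^i$, at which player $i$ chooses any one of its audits or the sink $\langle0,0\rangle$. Elsewhere, surplus actions duplicate action 0. Let $\rho$ be uniform on $\{w^0,w^2\}$.

Let $Q,Q'$ be the values of action 1 at $v,v'$, and let $Q''$ be the value of $v''$. Then
$$Q=\gamma\big[qyQ'+(-q\theta/8,-1)\big],\qquad Q'=\gamma\big[Q''/2+(\theta/4,\theta/2)\big],$$
and $Q''=\gamma\,(V(u_1)+V(u_2))/2$. Since $1-\gamma=q$, the errors in (2) are at most $3q$ for $Q$, then $4q$ for $Q''$, $3q$ for $Q'$, and $4q$ for $Q_1/q$. Thus Lemma 2 applies. An audit is worth $\gamma\sigma_i/4$ to its auditor.

Let $g\le4\varepsilon_0$ be the unscaled gap, and let $p(v)$ be the probability that auditor $i$ audits $v$. The two one-step deviations in Proposition 1 give
$$\gamma\sum_vp(v)\big(R_1(v)+R_2(v)\big)\le2^{19}g.$$
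By Lemma 2(a), the auditor's value at $w^i$ is at most $2^{54}g$. It can deviate to any audit, so $\gamma\sigma_i(v)/4\le(2^{54}+2)g$ for every $v$. Hence $\sigma_i(v)\le\delta$, and Lemma 2(b) makes every gate correct. □

## 7 CONCLUDING REMARKS

Additive transitions make each step of backward induction tractable. Theorem 2 shows that, under the stated complexity assumptions, the steps cannot be skipped once there are two adversaries, even at constant error per step. Only one player's action matters at each state of our games, so the lower bounds also apply to Markov coarse correlated equilibria.

We have not optimised $\varepsilon_0$. The proof relies on absorbing states and on the restriction to Markov policies, and it makes no claim about rapidly mixing games or history-dependent equilibria. The separation between one and two adversaries concerns payoffs only: the complexity of $\mathrm{ACTION}_\varepsilon$ with one adversary is not settled here.

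## A PROOF OF THEOREM 1

**Part (a).** Run backward induction, storing only rounded values $\tilde V_{k-1}$ and $\tilde V_k$. At each state, search a grid of mixed profiles for an $\varepsilon/3$-NE of the stage game with continuation $\tilde V_{k-1}$. Stage payoffs are $O(mH)$, so by Nash's theorem a grid with polynomially many bits contains one. Let $\tilde V_k(s)$ be its payoff vector, rounded to within $\varepsilon/3$.

By induction, each player's true value is within $k\varepsilon/3$ of $\tilde V_k$, and its best-response value is at most $\tilde V_k+2k\varepsilon/3$. The policy is therefore an $\varepsilon H$-NE. Its approximate payoff and any requested decision are obtained in polynomial space. In an elementary game, a best action of the controlling player solves the stage game, so each step takes polynomial time.

**Part (b).** For $u\in\mathbb R^{\mathcal S}$, let
$$\Psi(u)(s)=\min_{\mathbf x}\max_b\Big[r_1(s,\mathbf x,b)+\sum_{s'}\mathbb P(s'|s,\mathbf x,b)\,u(s')\Big],$$
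where $\mathbf x$ ranges over product distributions of the team. In a normal-form team game with one adversary, every such minimiser is part of an NE [von Stengel and Koller, 1997]. Hence $u_k=\Psi^k(0)$ is the adversary's value vector in an exact NE of the $k$-step game. It suffices to approximate $\rho\cdot u_H$. The map $\Psi$ is monotone and nonexpansive in the maximum norm.

We compare with a random horizon, by a discrete form of the argument of Crandall and Liggett [1971]. Put $J=\min\{H,\lceil4/\varepsilon^2\rceil\}$ and $\lambda=J/H$. Add a public counter that starts at $J$ and decreases by one with probability $\lambda$ after each step. Play stops when it reaches zero. Let $Z_i$ be the remaining duration from counter value $i$. Define $f_0=0$ and, by contraction,
$$f_i=\Psi\big(\lambda f_{i-1}+(1-\lambda)f_i\big).$$

We claim that $\|f_i-u_k\|\le\mathbb E|Z_i-k|$. For $i=0$ or $k=0$, this follows from $\|u_k\|\le k$ and $\|f_i\|\le i/\lambda$. Otherwise,
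$$\|f_i-u_k\|\le\lambda\|f_{i-1}-u_{k-1}\|+(1-\lambda)\|f_i-u_{k-1}\|.$$
The quantities $\mathbb E|Z_i-k|$ satisfy this recursion with equality, so induction on $k$ proves the claim. Since $Z_J$ has mean $H$ and variance $(1-\lambda)H^2/J$, we obtain $\|f_J-u_H\|\le\varepsilon H/2$.

By monotonicity, $\rho\cdot f_J$ is the minimum of the adversary's best-response value over team policies that depend on the state and the counter. Suppose each joint team distribution is changed by at most $\xi$ in total variation. By coupling, every value changes by at most $\xi\,\mathbb EZ_J^2\le2\xi H^2$. A grid with polynomially many bits therefore attains the minimum to within $\varepsilon H/4$.

For a team policy on this grid, the PEP and linear programming give the best-response value in polynomial time. Binary search with an NP oracle then finds the grid minimum to within $\varepsilon H/4$. The three errors sum to at most $\varepsilon H$, and the team's value is the negative of the adversary's. □
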